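# The Exact Cost of Model-Free Feature Screening via Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many entries of an $n\times p$ predictor matrix must be read to retain every active feature of a sparse regression model, including features that are marginally independent of the response. For independent features and a fixed model with bounded likelihood ratios, the least budget of a bandit algorithm is $(c+o(1))\,p\log p$, where
$$c=\max_{A}\ \min_{B}\ \frac{|B|-1}{I(X_B;Y\mid X_A)}$$
and $A,B$ range over disjoint sets of active features for which the denominator is positive. One elimination algorithm attains this constant for all models, without knowing the model. The constant vanishes exactly when the active features can be ordered so that each is informative given its predecessors. In that case a budget $N$ suffices if and only if $N/p\to\infty$. In every other case, order $p\log p$ entries are needed even if the entries are chosen arbitrarily. The lower bounds come from reducing a fully adaptive algorithm to rules that read each feature separately.

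**Keywords:** Sure screening; Multi-armed bandits; Interactions; Mutual information; Query complexity

## 1 Introduction

Feature screening reduces a very large collection of predictors to a short list that should contain all the relevant ones. Fan and Lv (2008) ranked predictors by Pearson correlation, and model-free versions use general measures of dependence (Li et al., 2012). When both $n$ and $p$ are large, even reading the predictor matrix is expensive. Ouyang et al. (2026) therefore treat the features as the arms of a bandit. Their method, BanditCR-SIS, computes the correlation of Chatterjee (2021) from about $\sqrt n$ entries per feature and reads further entries only for the features that survive. Ouyang et al. (2025) give a version for Pearson correlation.

Two questions remain. First, these works provide no lower bound, so it is unclear how much elimination can save. Second, marginal methods miss an active feature that is independent of the response on its own. Iterative methods (Fan and Lv, 2008; Zhong and Zhu, 2015) can find some such features at a higher cost, and Ouyang et al. (2026) close by asking whether bandit elimination can find them cheaply.

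Existing theory covers neighbouring problems. When complete rows are read, the sample size for recovering a fixed number of active features is governed by a mutual information formula (Malyutov, 1978; Atia and Saligrama, 2012; Aksoylar et al., 2017). When each signal is visible on its own, sequential sampling removes the factor $\log p$ (Malloy and Nowak, 2014). Adaptive searches for correlated coordinates were studied by Castro et al. (2014) and Liu and Bubeck (2014). For graphical models with a cost per entry (Dasarathy et al., 2016), Scarlett and Cevher (2017) proved lower bounds of order $p\log p$ by applying Fano's inequality to graphs with order $p$ unknown edges. That argument does not give our bounds, because the unknown active set carries only $O(\log p)$ nats.

We answer both questions for fixed models with independent features. Our contributions are as follows. First, we give a model-free elimination algorithm that recovers the active set from $(c+o(1))p\log p$ entries. Second, we prove that no bandit algorithm improves on $c$ under a bounded likelihood ratio condition, even if it knows the model and may return $o(p)$ features. An example shows that this condition cannot be dropped. Third, we treat algorithms that choose entries arbitrarily after seeing all responses. They obey the same dichotomy between almost linear cost and cost $p\log p$, and we find their exact constant for pure interactions.

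The lower bound adapts the dense model method of additive combinatorics (Reingold et al., 2008; Gowers, 2010; Conlon and Gowers, 2016). Here the sparse object is the record of an adaptive algorithm, and its model is a randomized decision tree acting on one column. Reverse hypercontractivity (Mossel et al., 2013) then shows that such trees discard all the hidden features together with probability bounded away from zero.

Section 2 defines the problem and Section 3 presents the algorithm. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Conditional Information

The data are $n$ independent copies of a real random vector $(Y,X_1,\dots,X_p)$. The conditional law of $Y$ depends only on $s$ active features, whose positions form an unknown set $\mathcal M\subseteq[p]=\{1,\dots,p\}$. Logarithms are natural. For disjoint $A,B\subseteq\mathcal M$, write
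$$I(B\mid A)=I(X_B;Y\mid X_A).$$
For $\ell\ge1$, define
$$c_\ell=\max_{A\subsetneq\mathcal M}\ \min_{\substack{B\subseteq\mathcal M\setminus A,\ |B|\le\ell\\ I(B\mid A)>0}}\frac{|B|-1}{I(B\mid A)},\qquad c=c_s, \tag{1}$$
with $\min\emptyset=\infty$ and $x/\infty=0$.

We call the model a *staircase* if for every $A\subsetneq\mathcal M$ some $j\in\mathcal M\setminus A$ has $I(\{j\}\mid A)>0$. The name follows Abbe et al. (2022), who use a related property to study gradient descent. For independent features, $I(\{j\}\mid A)=I(X_j;(Y,X_A))$ increases with $A$. A staircase is then a model whose active features can be ordered so that each is informative given the earlier ones. If $I(\mathcal M\mid\emptyset)<\infty$, then $c=0$ exactly for staircases.

### 2.2 Screening with a Budget

An *algorithm* sees all responses and then reads entries of the predictor matrix one at a time. It may be randomized, and each choice may depend on everything seen so far. A *bandit algorithm* reads each column from the top: pulling arm $j$ reveals the first unread entry of column $j$. After its initial shuffle, BanditCR-SIS is of this type.

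An algorithm has *budget* $N$ if it always reads at most $N$ entries. A sequence of algorithms *screens* if its output $\widehat{\mathcal M}$ has size at most $d$, for some $d=o(p)$, and
$$\mathbb P(\mathcal M\subseteq\widehat{\mathcal M})\to1$$
uniformly over the positions of the active features. All limits are taken as $p\to\infty$.

## 3 Method

### 3.1 A Test for Groups of Features

For $t\ge3$, divide the real line into $2^{\lfloor\log_2\log t\rfloor}$ intervals of equal length on the arctangent scale. For disjoint sets $C,G$ of features, let $\widehat I_t(C;G)$ be the empirical mutual information between $X_C$ and $(Y,X_G)$ in the first $t$ rows, after each value is replaced by its interval.

A nonempty set $B$, disjoint from $A$, *passes at depth $t$ given $A$* if
$$t\,\widehat I_t\big(C;A\cup(B\setminus C)\big)\ge(|C|-1)\log p+\sqrt t\qquad\text{for every nonempty }C\subseteq B. \tag{2}$$

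The coefficient is $|C|-1$ because we do not need to reject all $p^{|C|}$ inactive groups at once. It is enough that $o(p)$ of them survive, since reading the survivors more deeply is cheap. Testing every subset $C$ prevents an inactive feature from surviving merely by joining an active group.

### 3.2 The Elimination Algorithm

**Algorithm 1** (Group elimination)

*Input:* initial depth $m$, group size $\ell$, model size $d$.

1. Read the first $m$ entries of every column. Set $\widehat A=\emptyset$.
2. Set $\mathcal S=[p]\setminus\widehat A$ and $t=m$.
3. Replace $\mathcal S$ by the union of all $B\subseteq\mathcal S$ with $|B|\le\ell$ that pass at depth $t$ given $\widehat A$.
4. If $t<9\log^2p$, double $t$, read the columns in $\mathcal S\cup\widehat A$ to depth $t$, and go to Step 3.
5. If $\mathcal S\ne\emptyset$, add $\mathcal S$ to $\widehat A$ and go to Step 2. Otherwise output $\widehat{\mathcal M}=\widehat A$.

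Entries are stored and reused. The algorithm stops and outputs $\emptyset$ if it is about to read more than $(m+1)p$ entries, or if $|\widehat A|>d$. It is thus a bandit algorithm with budget $(m+1)p$.

## 4 Theoretical Analysis

We use the following conditions.

**Condition.**

1. $\log^2p=o(n)$ and $\log n=O(\log p)$.
2. The law of $(Y,X_{\mathcal M})$ does not depend on $p$, and $I(\{j\}\mid\mathcal M\setminus\{j\})>0$ for all $j\in\mathcal M$. The vector of inactive features is independent of $(Y,X_{\mathcal M})$.
3. The features are independent with a common law $Q$, and $I(\mathcal M\mid\emptyset)<\infty$.
4. For some $\kappa\in(0,1)$ and all $u,u'$, we have $\mathbb P(Y\in\cdot\mid X_{\mathcal M}=u)\ge\kappa\,\mathbb P(Y\in\cdot\mid X_{\mathcal M}=u')$.

Condition (1) holds in the ultrahigh-dimensional regime of Ouyang et al. (2026). Condition (2) allows arbitrary dependence among the active features and among the inactive ones. By the chain rule it gives $I(\mathcal M\setminus A\mid A)>0$ for $A\subsetneq\mathcal M$, so $c<\infty$.

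Algorithm 1 does not need Conditions (3) and (4). The law $Q$ may be discrete or continuous. Condition (4) holds for classification with class probabilities bounded away from zero. It also holds for a bounded regression function with additive Laplace, logistic or Student noise.

**Theorem 1** (Upper bound). *Assume Conditions (1) and (2). Fix $\ell\ge1$, and let $d\ge s$ and $m\le n$. Suppose that either*

*(a) $m\ge(c_\ell+\varepsilon)\log p$ for some fixed $\varepsilon>0$, or*

*(b) the model is a staircase and $m\to\infty$.*

*Then, with probability tending to one, Algorithm 1 outputs exactly $\mathcal M$ and uses $O(p^\ell m)$ operations.*

Any upper bound $\ell\ge s$ gives the constant $c$. The budget $(c+\varepsilon)p\log p$ is $o(\sqrt n\,p)$ under Condition (1). For a staircase we may take $\ell=1$, and then both the budget and the running time exceed $p$ by an arbitrarily slowly growing factor.

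An algorithm that chooses rows freely can favour informative responses, so we need a second constant. Under Condition (3), fix $A$ and let $z$ denote a value of $(Y,X_A)$. Let $D_z(B)$ be the Kullback–Leibler divergence of the conditional law of $X_B$ given $z$ from $Q^{|B|}$. Its mean over $z$ is $I(B\mid A)$. Put
$$J(B\mid A)=\operatorname*{ess\,sup}_z D_z(B),$$
and define $c_{\rm free}$ as $c$ in (1), with $J$ in place of $I$. Then $c_{\rm free}\le c$. Under Condition (4) we have $J\le\log(1/\kappa)$, so $c_{\rm free}>0$ if and only if $c>0$.

Our main result is the following.

**Theorem 2** (Lower bound). *Assume Conditions (1)–(4), and suppose that the model is not a staircase. For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $d=o(p)$ and let $p$ be large. Consider*

*(a) any bandit algorithm with budget at most $(1-\varepsilon)\,c\,p\log p$, or*

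*(b) any algorithm with budget at most $(1-\varepsilon)\,c_{\rm free}\,p\log p$.*

*If it returns at most $d$ features, then $\mathbb P(\mathcal M\not\subseteq\widehat{\mathcal M})\ge\delta$ for some placement of the active features. This holds even if the algorithm knows the law of $(Y,X_{\mathcal M})$.*

The number $\delta$ must depend on $\varepsilon$. Ignoring a random fraction $2\varepsilon$ of the features saves that fraction of the budget and adds only about $2s\varepsilon$ to the error probability.

**Corollary 1** (The cost of screening). *Assume Conditions (1)–(4).*

*(i) For a staircase, screening with budget $N$ is possible if and only if $N/p\to\infty$. This holds for bandit algorithms and for arbitrary algorithms.*

*(ii) Otherwise $c>0$. For every $\varepsilon\in(0,c)$, bandit screening is possible with budget $(c+\varepsilon)p\log p$ and impossible with budget $(c-\varepsilon)p\log p$. No algorithm screens with budget $o(p\log p)$.*

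**Corollary 2** (Pure interactions). *Assume Conditions (1)–(4), $s\ge2$, and $I(B\mid\emptyset)=0$ for all $B\subsetneq\mathcal M$. Then the threshold for arbitrary algorithms, in the sense of Corollary 1(ii), is $(s-1)/J(\mathcal M\mid\emptyset)$.*

Without Condition (4), the constant $c$ is still correct up to a factor $s$. This covers Gaussian noise with any square-integrable regression function.

**Theorem 3.** *Assume Conditions (1)–(3) and $c>0$. For every $\varepsilon\in(0,1)$, no bandit algorithm screens with budget $(1-\varepsilon)(c/s)\,p\log p$.*

## 5 Examples

In this section the features are independent uniform signs, and
$$\psi(a)=\tfrac12\{(1+a)\log(1+a)+(1-a)\log(1-a)\}.$$
For comparison, the constant in the theory of exact recovery from complete rows (Aksoylar et al., 2017) is
$$c_{\rm row}=\max_{A\subsetneq\mathcal M}\frac{s-|A|}{I(\mathcal M\setminus A\mid A)}.$$
Taking $B=\mathcal M\setminus A$ in (1) gives $c\le(1-1/s)c_{\rm row}$.

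### 5.1 Binary Responses

Let $Y\in\{-1,1\}$.

- **Model 1:** $\mathbb E(Y\mid X)=(X_1+X_1X_2+X_1X_2X_3)/4$. Both $X_2$ and $X_3$ are marginally independent of $Y$. The model is a staircase, so both are found in almost linear time.
- **Model 2:** $\mathbb E(Y\mid X)=aX_1\cdots X_s$, with $0<a<1$ and $s\ge2$. Here $c=c_{\rm free}=(s-1)/\psi(a)$ and $c_{\rm row}=s/\psi(a)$. The best possible choice of entries saves exactly a fraction $1/s$.
- **Model 3:** $\mathbb E(Y\mid X)=aX_1X_2+bX_1X_2X_3$, with $a,b>0$ and $a+b<1$. Put $I=\{\psi(a+b)+\psi(a-b)\}/2$. Then $c=\min\{1/\psi(a),2/I\}$, while $c_{\rm row}\ge1/(I-\psi(a))$. The ratio $c_{\rm row}/c$ is unbounded as $b\to0$.

### 5.2 Condition (4) Cannot Be Dropped

Let
$$Y=X_1X_2+X_3X_4-\theta X_2X_3+\xi,$$
with $\xi$ independent standard normal noise and $\theta>0$ small. Write $I_2=I(\{1,2\}\mid\emptyset)=I(\{3,4\}\mid\emptyset)$.

We first check that $c>1/(2I_2)$. Single features carry no information, because flipping all signs leaves $Y$ unchanged. At $\theta=0$, the inequality $\psi(a)\ge a^2/2$ gives $I_2\ge\frac12\operatorname{corr}(X_1X_2,Y)^2=\frac16$. Sets of size two or three then carry information at most $I_2$, and the full set carries at most $\frac12\log3<6I_2$. So $I(B\mid\emptyset)<2(|B|-1)I_2$ for $|B|\ge2$. By continuity this persists for small $\theta$.

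Now read the first $t=\lfloor\log\log p\rfloor$ rows and select the one with the largest response. As $y\to\infty$, the law of $(X_1X_2,X_3X_4,X_2X_3)$ given $Y=y$ concentrates on $(1,1,-1)$. Hence, with probability tending to one, the selected row has $X_1=X_2\ne X_3=X_4$. The roughly $p/2$ features equal to $1$ in that row then contain exactly one active pair.

Algorithm 1 with $\ell=2$, applied to these features and the later rows, finds that pair. Restart it on all features with $\ell=1$, $m=t$ and $\widehat A$ equal to the pair. The proof of Theorem 1(b) applies, since the two remaining features become informative one after the other. Thus a budget $(1/(2I_2)+\varepsilon)p\log p$ suffices for every $\varepsilon>0$, which beats $c$. With Laplace noise, Theorem 2 rules out any saving below the corresponding $c$.

## 6 Conclusion

For fixed models with independent features and bounded likelihood ratios, bandit elimination finds marginally independent features at almost linear cost exactly when the model is a staircase. Otherwise the cost is $(c+o(1))p\log p$, and knowing the model does not reduce it.

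We have not treated signals that weaken with $n$, growing $s$, or dependence between active and inactive features. For arbitrary algorithms and general models, the optimal constant lies in $[c_{\rm free},c]$ and we have not determined it. We also make no claim that the running time is optimal when $\ell\ge2$.

## Supplementary Material

### S1 Proof of Theorem 1

**Active groups pass.** Consider case (a), put $c'=c_\ell+\varepsilon$, and fix $A\subsetneq\mathcal M$. By (1), some nonempty $B\subseteq\mathcal M\setminus A$ with $|B|\le\ell$ satisfies $I(B\mid A)>(|B|-1)/c'$. Choose such a set $B=B(A)$ minimal under inclusion.

If $\emptyset\ne C\subsetneq B$, minimality gives $I(B\setminus C\mid A)\le(|B\setminus C|-1)/c'$. The chain rule then gives $I(C\mid A\cup(B\setminus C))>|C|/c'$. So for every nonempty $C\subseteq B$, with $G=A\cup(B\setminus C)$,
$$I\big(X_C;(Y,X_G)\big)\ge I(C\mid G)>(|C|-1)/c'.$$

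The partitions in Section 3.1 are nested and generate the Borel sets. Mutual information is the increasing limit of its quantized versions along such partitions (Gray, 2011). Coarsening cannot increase empirical mutual information, and the strong law applies to each fixed partition. Therefore
$$\liminf_{t\to\infty}\widehat I_t(C;G)\ge I\big(X_C;(Y,X_G)\big)\quad\text{almost surely.}$$
For $t\ge m$, the right side of (2) is at most $t\{(|C|-1)/c'+t^{-1/2}\}$. The law of $(Y,X_{\mathcal M})$ is fixed and $m\to\infty$. Hence, with probability tending to one, $B(A)$ passes given $A$ at all depths $t\ge m$, for all $A\subsetneq\mathcal M$. In case (b), take $B(A)$ to be an informative singleton. The same argument applies because (2) then has no $\log p$ term.

**Few inactive features pass.** Let $C$ be a nonempty set of at most $\ell$ inactive features, and let $G\subseteq\mathcal M$. The vectors $X_C$ and $(Y,X_G)$ are independent. Thus $\widehat I_t(C;G)$ is at most the divergence of the quantized empirical law from the true quantized law. On $K$ cells, this divergence is at least $x/t$ with probability at most $(t+1)^Ke^{-x}$ (Cover and Thomas, 2006, Chapter 11). Here $K\le(\log t)^{s+\ell+1}$, so for large $t$,
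$$\mathbb P\{t\widehat I_t(C;G)\ge(|C|-1)\log p+\sqrt t\}\le p^{1-|C|}e^{-\sqrt t/2}.$$
Let $F_t$ be the union of the sets $C$ for which this event occurs for some $G\subseteq\mathcal M$. Then
$$\mathbb E|F_t|\le\ell^22^s\,p\,e^{-\sqrt t/2}. \tag{3}$$
While $\widehat A\subseteq\mathcal M$, every inactive survivor at depth $t$ lies in $F_t$. To see this, take $C$ in (2) to be the inactive part of the passing group.

**Conclusion.** The last depth $t^*$ satisfies $9\log^2p\le t^*\le\max(m,18\log^2p)\le n$. By (3), $F_{t^*}$ is empty with probability tending to one. Also by (3), the sum of $2t(|F_t|+s)$ over the earlier depths has mean $o(p)$. It is therefore at most $p$ with probability tending to one.

On these events, each round adds $B(\widehat A)$ and no inactive feature, until $\widehat A=\mathcal M$. The next round adds nothing. The sum above bounds the number of entries read after Step 1, so the algorithm is not stopped early. There are at most $s+1$ rounds, and a test at depth $t$ costs $O(t)$. The first depth therefore costs $O(p^\ell m)$ operations, and the later depths together cost $O(p^{\ell-1}\cdot p)$. ∎

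### S2 A Lower Bound for Finite Alphabets

Fix $k\ge2$, $\kappa,\varepsilon,\gamma\in(0,1)$ and $C_0\ge1$. All constants and $o(1)$ terms in this section depend only on these parameters. Let
$$q,n\le p^{C_0},\qquad C_0^{-1}\log p\le m\le C_0\log p,\qquad m\le n.$$

For each row $r\in[n]$, let $\rho_r:[q]^k\to[\kappa,1/\kappa]$ be a density with respect to the uniform law, with uniform one-dimensional marginals. For $B\subseteq[k]$, let $\rho_{r,B}$ be its marginal density on $B$. Let $D_r(B)$ be the divergence of that marginal from the uniform law.

Under $\mathbb P_0$, the entries of an $n\times p$ matrix are independent and uniform on $[q]$. For distinct columns $\tau=(\tau_1,\dots,\tau_k)$, let $\mathbb P_\tau$ have density $\prod_r\rho_r(x_{r\tau_1},\dots,x_{r\tau_k})$ with respect to $\mathbb P_0$.

We handle both kinds of algorithm together. In the bandit case, the *admissible* row sequences are $(1,\dots,t)$, $t\ge0$. In the unrestricted case, all sequences of distinct rows are admissible.

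**Proposition 1.** *Suppose that for every admissible sequence $R$ of length at most $m$,*
$$\sum_{r\in R}D_r(B)\le(|B|-1-3\gamma)\log p\qquad\text{whenever }|B|\ge2. \tag{4}$$
*Consider an algorithm that reads each column in an admissible order, has budget $(1-\varepsilon)mp$, and returns at most $\varepsilon p/2$ columns. There is a constant $\delta>0$ such that, for large $p$ and uniformly random $\tau$, it returns none of $\tau_1,\dots,\tau_k$ with probability at least $\delta$.*

#### S2.1 Histories and Local Rules

A *history* $h$ is a list of $|h|\le m$ pairs (row, value) whose row sequence $R(h)$ is admissible. A *marked history* is a pair $\omega=(h,\chi)$ with $\chi\in\{0,1\}$. The set $\Omega$ of marked histories satisfies $\log|\Omega|=O(\log^2p)$. We also regard functions of histories as functions of marked histories.

Let $h_j(t)$ record the reads of column $j$ among the algorithm's first $t$ reads, truncated to length $m$. Let $h_j$ be its final value. Set $\chi_j=1$ if column $j$ is read fewer than $m$ times and is not returned, and $\chi_j=0$ otherwise. The assumptions give
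$$\sum_j\chi_j\ge\varepsilon p/2. \tag{5}$$

For histories $h_B=(h_i)_{i\in B}$, put $B_r=\{i\in B:r\in R(h_i)\}$ and
$$L_B(h_B)=\prod_r\rho_{r,B_r}(\text{values recorded in row }r),\qquad L=L_{[k]}.$$
Note that $L_B=1$ when $|B|=1$. On the event that all $\chi_{\tau_i}=1$, the likelihood ratio of the algorithm's observations under $\mathbb P_\tau$ and $\mathbb P_0$ is $L(h_{\tau_1},\dots,h_{\tau_k})$.

Choose disjoint sets $V_1,\dots,V_k\subseteq[p]$ of size $v=\lfloor p/k\rfloor$ uniformly at random, independently of the run. Let $\widehat\mu_i$ be the empirical law of $(h_j,\chi_j)$ over $j\in V_i$. Averaging over $\tau$ shows that the probability in Proposition 1 is at least
$$\mathbb E_0\int L\prod_{i=1}^k\chi_i\ d\widehat\mu_1\cdots d\widehat\mu_k. \tag{6}$$

A *local rule* is a randomized procedure that reads at most $m$ entries of a single column in an admissible order and then outputs a mark. It sees no other column. Let $\mathcal T$ be the set of laws on $\Omega$ that local rules produce from a uniform column. This set is the convex hull of finitely many points.

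Each $\mu\in\mathcal T$ has the form $\mu(h,\chi)=q^{-|h|}w(h,\chi)$. Here $w(h,\chi)$ is the probability that the rule produces $(h,\chi)$ on any given column that agrees with $h$. For each column, the weights of the marked histories that agree with it sum to one. This gives two facts.

- **(F1)** For $\mu_1,\dots,\mu_k\in\mathcal T$, the measure $L\,d\mu_1\cdots d\mu_k$ is the law of the marked histories when the rules are run, with independent randomization, on $k$ columns with joint density $\prod_r\rho_r$. We write $\mathbb P^*$ for this experiment.
- **(F2)** For $l\notin B$ and $\mu\in\mathcal T$, we have $\int L_{B\cup\{l\}}(h_B,\cdot)\,d\mu=L_B(h_B)$.

Call $h_S$ *regular* if
$$L_B(h'_B)\le p^{|B|-1-\gamma}$$
for all $B\subseteq S$ with $|B|\ge2$ and all prefixes $h_i'$ of $h_i$, including $h_i$ itself. Put $W_S=L_S\mathbf 1\{h_S\text{ is regular}\}$ and $W=W_{[k]}$.

We next group histories whose rows are about equally informative. For $i\in B$, let
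$$\Delta_r(B,i)=D_r(B\cap[i])-D_r(B\cap[i-1])\in[0,\log(1/\kappa)].$$
Conditioning reduces entropy, so $\Delta_r(G,i)\le\Delta_r(B,i)$ for $i\in G\subseteq B$. Hence
$$D_r(G)\le\sum_{i\in G}\Delta_r(B,i)\quad\text{for }G\subseteq B,\text{ with equality for }G=B. \tag{7}$$

The *profile* of $h$ is the vector $\big(\sum_{r\in R(h)}\Delta_r(B,i)\big)_{B,i}$. Its coordinates are $O(\log p)$, so a constant number $K_0$ of disjoint boxes of side $(\gamma/k)\log p$ cover all profiles. A *class* is the set of marked histories with $\chi=1$ and profile in one given box. For a class $E$, put
$$F_E(\omega_1,\dots,\omega_k)=W(h_1,\dots,h_k)\prod_i\mathbf 1_E(\omega_i).$$

#### S2.2 Local Rules Fail

The first lemma is a form of reverse hypercontractivity. Its one-dimensional step is a case of an inequality of Mossel et al. (2013); see Hązła et al. (2018) for related results on several sets. We include a proof.

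**Lemma 1.** *Choose $\eta\in(0,1)$ with $((1+\eta)/(1-\eta))^k\le1+\kappa^2$. For nonnegative functions $f_i$ on $[q]^n$,*
$$\mathbb E^*\prod_{i=1}^kf_i(\text{column }i)\ge\prod_{i=1}^k(\mathsf Ef_i^\eta)^{1/\eta},$$
*where $\mathsf E$ denotes the uniform average.*

*Proof.* By integrating one row at a time, it suffices to treat a single row with density $\rho$. We may assume $\mathsf Ef_i=1$.

Let $T=(1-\eta)\mathrm{Id}+\eta\mathsf E$. The operator $T^{-1}-\mathrm{Id}=\eta(\mathrm{Id}-\mathsf E)/(1-\eta)$ has norm at most $2\eta/(1-\eta)$ for the supremum norm. So $\rho'=(T^{-1})^{\otimes k}\rho$ satisfies $\|\rho'-\rho\|_\infty\le\kappa^2/\kappa=\kappa$. Thus $\rho'$ is a nonnegative density, and its one-dimensional marginals are uniform. Since $T$ is self-adjoint, Jensen's inequality gives
$$\mathsf E\Big[\rho\prod_if_i\Big]=\mathsf E\Big[\rho'\prod_iTf_i\Big]\ge\exp\sum_i\mathsf E\log Tf_i.$$

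For $u\ge0$,
$$\log((1-\eta)u+\eta)+\eta(u-1)-(u^\eta-1)/\eta\ge0.$$
Indeed, the left side vanishes at $u=1$ and has derivative $\frac{1-\eta}{(1-\eta)u+\eta}+\eta-u^{\eta-1}$. For $u\ge1$, this is at least $(1-\eta)/u+\eta-u^{\eta-1}\ge0$. For $u\le1$, it is nonpositive because $(1-\eta)u+\eta\ge u^{1-\eta}$ and $u^{\eta-1}\ge1$. It follows that
$$\mathsf E\log Tf_i\ge(\mathsf Ef_i^\eta-1)/\eta\ge\eta^{-1}\log\mathsf Ef_i^\eta.\qquad∎$$

**Lemma 2.** *If $E$ is a class and $\mu_i\in\mathcal T$ satisfy $\mu_i(E)\ge\beta$ for all $i$, then*
$$\int F_E\,d\mu_1\cdots d\mu_k\ge\beta^{k/\eta}-o(1).$$

*Proof.* Let $f_i(x)\in[0,1]$ be the probability that rule $i$ ends in $E$ on column $x$. Since $f_i^\eta\ge f_i$, Lemma 1 shows that all $k$ marked histories lie in $E$ with $\mathbb P^*$-probability at least $\beta^{k/\eta}$. By (F1), it remains to show that they are then regular, apart from an event of probability $o(1)$.

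Fix $B$ and lengths $t_i\le m$ for $i\in B$. Let $h_i'$ consist of the first $\min(t_i,|h_i|)$ reads of rule $i$, and define $B_r$ from these prefixes. The variable $\varphi_{r,G}=\log\rho_{r,G}-D_r(G)$, evaluated on row $r$, is bounded and has mean zero under $\mathbb P^*$. We have
$$\log L_B(h_B')-\sum_rD_r(B_r)=\sum_{\emptyset\ne G\subseteq B}\ \sum_r\mathbf 1\{B_r=G\}\,\varphi_{r,G}. \tag{8}$$
For $G\ne\emptyset$, inclusion–exclusion gives
$$\mathbf 1\{B_r=G\}=-\sum_{G'\subseteq G}(-1)^{|G\setminus G'|}\,\mathbf 1\Big\{r\in\bigcup_{i\in B\setminus G'}R(h_i')\Big\}.$$

Consider the sum of $\varphi_{r,G}$ over one such union. Run the rules $i\in B\setminus G'$ one after another, each for at most $t_i$ reads. Expose all $k$ values of a row when it is first requested. The rows are independent, so the sum is a martingale with at most $km$ bounded increments. By Azuma's inequality, its absolute value exceeds $m^{2/3}$ with probability at most $2e^{-c_1m^{1/3}}$ for a constant $c_1>0$. There are $O(m^k)$ choices of $B,G,G'$ and the lengths. So with probability $1-o(1)$, all the quantities (8) are at most $4^km^{2/3}\le\gamma\log p$.

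Suppose also that all $k$ marked histories lie in $E$, and let $|B|\ge2$. By (7), the closeness of the profiles, and (4),
$$\sum_rD_r(B_r)\le\sum_{i\in B}\sum_{r\in R(h_i)}\Delta_r(B,i)\le\sum_{r\in R(h_1)}D_r(B)+\gamma\log p\le(|B|-1-2\gamma)\log p.$$
Together with the bound on (8), this proves regularity. ∎

#### S2.3 Uniform Bounds on Partial Averages

The next lemma controls each partial average through those with one more coordinate fixed, as in the method of Kim and Vu (2000). In Lemmas 3 and 4 we condition on $V_1,\dots,V_k$ and on the algorithm's internal randomness. Put $K=2e^k$.

**Lemma 3.** *With $\mathbb P_0$-probability $1-o(1)$, the following holds for all nonempty $B\subseteq[k]$, all histories $h_B$, and all choices $\nu_i\in\mathcal T\cup\{\widehat\mu_i\}$:*
$$\int W(h_B,\cdot)\prod_{i\notin B}d\nu_i\le\begin{cases}K,&|B|=1,\\ p^{|B|-1-\gamma/2},&|B|\ge2.\end{cases}$$

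*Proof.* Let $S$ consist of $B$ and the indices $i\notin B$ with $\nu_i=\widehat\mu_i$. Bound $W$ by $L\,\mathbf 1\{h_S\text{ is regular}\}$ and integrate the other coordinates by (F2). It remains to bound $\int W_S(h_B,\cdot)\prod_{i\in S\setminus B}d\widehat\mu_i$ for each fixed $S$.

Put $\widetilde W_S=W_S\exp(-\sum_{i\in S}|h_i|/m)$, so that $W_S\le e^k\widetilde W_S$. For nonempty $B\subseteq S$, define
$$Z_t(h_B)=v^{-|S\setminus B|}\sum_{j_i\in V_i,\ i\in S\setminus B}\widetilde W_S\big(h_B,(h_{j_i}(t))_{i\in S\setminus B}\big).$$
Set $\Lambda_1=2$ and $\Lambda_b=p^{b-1-\gamma}(\log p)^{4(k-b)}$ for $2\le b\le k$. Let $\sigma$ be the first time at which $Z_t(h_B)>\Lambda_{|B|}$ for some $B$ and $h_B$. It suffices to prove $\mathbb P_0(\sigma<\infty)=o(1)$.

The bound for $B=S$ holds at all times by the definition of $W_S$. Fix $B\subsetneq S$ of size $b$ and fix $h_B$. Initially $Z_0(h_B)\le W_B(h_B)\le\Lambda_b/2$.

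A read changes $Z_t(h_B)$ only if it extends $h_j(t)$ for some $j\in V_l$ with $l\in S\setminus B$. The affected terms sum to
$$\zeta=Z_t\big(h_B,h_j(t)\big)/v,$$
where $h_j(t)$ occupies coordinate $l$. For $t<\sigma$ we have $\zeta\le\Lambda_{b+1}/v$.

The new value is uniform given the past. It multiplies each affected $L_S$ by a ratio $\rho_{r,G\cup\{l\}}/\rho_{r,G}$, which has conditional mean one and is at most $\kappa^{-2}$. An irregular tuple stays irregular, and the discount contributes a factor $e^{-1/m}\le1-1/(2m)$. The increment $U$ of $Z_t(h_B)$ therefore satisfies
$$|U|\le\kappa^{-2}\zeta,\qquad\mathbb E_0(U\mid\text{past})\le-\zeta/(2m).$$

Take $\lambda=\kappa^4v/(2m\Lambda_{b+1})$. For $t<\sigma$ we have $|\lambda U|\le1$, and
$$\mathbb E_0(e^{\lambda U}\mid\text{past})\le1-\frac{\lambda\zeta}{2m}+\lambda^2\kappa^{-4}\zeta^2\le1.$$
Thus $\exp(\lambda Z_{t\wedge\sigma}(h_B))$ is a supermartingale, and
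$$\mathbb P_0\{\sigma<\infty,\ Z_\sigma(h_B)>\Lambda_b\}\le e^{-\lambda\Lambda_b/2}\le e^{-c_2\log^3p}$$
for a constant $c_2>0$. A union bound over the $\exp(O(\log^2p))$ choices of $B$ and $h_B$ finishes the proof. ∎

#### S2.4 Replacing the Algorithm by Local Rules

The minimax step below follows the dense model arguments of Reingold et al. (2008) and Gowers (2010). We use a value function to handle adaptive reading.

**Lemma 4.** *Fix $a,\theta>0$. Let $\mathcal G$ be a nonrandom family of functions $\Omega\to[0,K]$ with $\log|\mathcal G|\le p^{1-a}$. With $\mathbb P_0$-probability $1-o(1)$, there are $\mu_1,\dots,\mu_k\in\mathcal T$ such that*
$$\Big|\int g\,d\widehat\mu_i-\int g\,d\mu_i\Big|\le3\theta\qquad\text{for all }g\in\mathcal G\text{ and }i\in[k].$$

*Proof.* For $f:\Omega\to[-K,K]$, define $\Phi_f$ by backward induction on the length of the history:
$$\Phi_f(h)=\max\Big\{f(h,0),\ f(h,1),\ \max_r\frac1q\sum_{x\in[q]}\Phi_f\big(h\text{ extended by }(r,x)\big)\Big\}.$$
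Here $r$ ranges over admissible next rows, and the last term is omitted when $|h|=m$. Then $\Phi_f(\emptyset)=\max_{\mu\in\mathcal T}\int f\,d\mu$.

Whatever the algorithm does, $\sum_{j\in V_i}\Phi_f(h_j(t))$ is a $\mathbb P_0$-supermartingale. It has at most $mp$ increments, each bounded by $2K$. Since $f(h_j,\chi_j)\le\Phi_f(h_j)$, Azuma's inequality gives
$$\mathbb P_0\Big\{\int f\,d\widehat\mu_i>\max_{\mu\in\mathcal T}\int f\,d\mu+\theta\Big\}\le\exp\Big(-\frac{\theta^2v^2}{8K^2mp}\Big). \tag{9}$$

Apply (9) to every average of $\lceil\log^3p\rceil$ members of $\mathcal G\cup(-\mathcal G)$, with repetition allowed. There are $\exp(O(p^{1-a}\log^3p))$ such averages, while the exponent in (9) has order $p/\log p$. So with probability $1-o(1)$, none of these events occurs.

Every $f$ in the convex hull of $\mathcal G\cup(-\mathcal G)$ is uniformly within $\theta$ of such an average. This follows by sampling from the convex combination and using Hoeffding's inequality with $\log|\Omega|=O(\log^2p)$. Hence
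$$\max_f\ \min_{\mu\in\mathcal T}\int f\,d(\widehat\mu_i-\mu)\le3\theta,$$
where $f$ ranges over the convex hull. The minimax theorem exchanges the two operations and yields $\mu_i$. ∎

#### S2.5 Proof of Proposition 1

Put
$$\beta=\frac{\varepsilon}{8K_0},\qquad\theta=\frac{\beta^{k/\eta}}{8k},\qquad u=\lceil p^{1-\gamma/(4k)}\rceil.$$
Let $\mathcal G$ contain the indicators of all classes and the following functions. For a class $E$, an index $i$, and a list of $u$ marked histories for each $l\ne i$, include
$$g(\omega)=\min\{K,\bar g(\omega)\}.$$
Here $\bar g(\omega)$ is the average of $F_E$ with coordinate $i$ fixed at $\omega$ and the other coordinates ranging over their lists. Then $\log|\mathcal G|=O(u\log^2p)$, so Lemma 4 applies with $a=\gamma/(5k)$.

By (5), some class $E$, determined by the run alone, contains the marked histories of at least $4\beta p$ columns. The sets $V_i$ are independent of the run. By Chebyshev's inequality, $\widehat\mu_i(E)\ge2\beta$ for all $i$ with probability $1-o(1)$.

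Work on this event and the events of Lemmas 3 and 4. Then $\mu_i(E)\ge2\beta-3\theta\ge\beta$, so Lemma 2 gives
$$\int F_E\,d\mu_1\cdots d\mu_k\ge\beta^{k/\eta}-o(1). \tag{10}$$

We replace $\mu_i$ by $\widehat\mu_i$ one index at a time. At step $i$, put $\nu_l=\widehat\mu_l$ for $l<i$ and $\nu_l=\mu_l$ for $l>i$. For $B\ni i$, let $F^B=\int F_E\prod_{l\notin B}d\nu_l$, and write $f=F^{\{i\}}$. The replacement changes the integral by $\int f\,d(\widehat\mu_i-\mu_i)$. By Lemma 3, $f\le K$, and $F^B\le p^{|B|-1-\gamma/2}$ for $|B|\ge2$.

For each $l\ne i$, draw a list of $u$ independent samples from $\nu_l$. For every $\omega$, the average $\bar g(\omega)$ has mean $f(\omega)$. Consider two of its terms that use the same list positions exactly in the coordinates $B\setminus\{i\}$. They are independent if $B=\{i\}$. Otherwise their covariance is at most
$$\int F^B(\omega,\cdot)^2\prod_{l\in B\setminus\{i\}}d\nu_l\le Kp^{|B|-1-\gamma/2}.$$
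Such pairs form a fraction at most $u^{1-|B|}$ of all pairs. Hence $\operatorname{var}\bar g(\omega)\le2^kKp^{-\gamma/4}$, uniformly in $\omega$.

Since $f\le K$, we have $|g-f|\le|\bar g-f|$. So for large $p$, some choice of lists gives $g\in\mathcal G$ with
$$\int|g-f|\,d(\widehat\mu_i+\mu_i)\le\theta.$$
By Lemma 4, the replacement changes the integral by at most $4\theta$.

After $k$ replacements, (10) gives
$$\int F_E\,d\widehat\mu_1\cdots d\widehat\mu_k\ge\tfrac12\beta^{k/\eta}-o(1).$$
Finally, $F_E\le L\prod_i\chi_i$. So (6) is at least $\delta=\beta^{k/\eta}/4$ for large $p$. ∎

### S3 Proof of Theorem 2

**Reduction to hidden columns.** Write $c^*=c$ in case (a) and $c^*=c_{\rm free}$ in case (b). Let $A$ attain the maximum defining $c^*$. For all nonempty $B\subseteq\mathcal M\setminus A$,
$$c^*I(B\mid A)\le|B|-1, \tag{11}$$
and in case (b) the same holds with $J$ in place of $I$. In particular, single features carry no information given $A$, so $k=s-|A|\ge2$.

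Put the features of $A$ in fixed positions and reveal their columns at no cost. Place the other $k$ active features at a uniformly random tuple $\tau$ among the remaining $p'=p-|A|$ columns.

Condition on the values $z_r$ of $(Y,X_A)$ in all rows. The rows remain independent. In row $r$, the hidden active entries have a density $\rho_{z_r}$ with respect to $Q^k$. By Bayes' formula and Condition (4), we may take $\kappa\le\rho_{z_r}\le1/\kappa$. By (11), its one-dimensional marginal densities equal one almost surely.

Let $m=\lfloor(1-\varepsilon/2)c^*\log p\rfloor$. For $|B|\ge2$, uniformly over admissible $R$ of length at most $m$,
$$\sum_{r\in R}D_{z_r}(B)\le(|B|-1-\varepsilon/2)\log p+o_{\mathbb P}(\log p). \tag{12}$$
In case (a), this follows from (11), the law of large numbers and $D_z\ge0$. In case (b), it follows from $D_{z_r}(B)\le J(B\mid A)$.

**Reduction to a finite alphabet.** Put $q=(np)^4$. Draw independent values $\alpha_{r,x}\sim Q$ for $r\in[n]$ and $x\in[q]$. For $x\in[q]^k$, let
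$$\rho_r^\circ(x)=\rho_{z_r}(\alpha_{r,x_1},\dots,\alpha_{r,x_k})$$
if $x_1,\dots,x_k$ are distinct, and $\rho_r^\circ(x)=1$ otherwise. Let $\rho^\circ_{r,B}$ be its average over the coordinates outside $B$.

For distinct $x_B$, condition on $\alpha_{r,x_B}$. Then $\rho_{r,B}^\circ(x_B)$ has mean $\rho_{z_r,B}(\alpha_{r,x_B})+O(1/q)$. Similarly, the average of $(\rho_{z_r,B}\log\rho_{z_r,B})(\alpha_{r,x_B})$ over distinct $x_B$ has mean $D_{z_r}(B)$. Each of these quantities changes by $O(1/q)$ when one unconditioned value $\alpha_{r,x}$ is changed. By McDiarmid's inequality and a union bound over $O(nq^k)$ quantities, all are within $q^{-1/3}$ of their means on an event $\mathcal E$ of probability $1-o(1)$.

On $\mathcal E$, define
$$\rho_r(x)=\rho_r^\circ(x)-\sum_{i=1}^k\big(\rho^\circ_{r,\{i\}}(x_i)-1\big)+(k-1)\big(\rho^\circ_{r,\emptyset}-1\big).$$
Off $\mathcal E$, put $\rho_r=1$. The one-dimensional marginals of $\rho_r$ are exactly one. On $\mathcal E$, for large $p$,
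$$\|\rho_r-\rho_r^\circ\|_\infty=O(q^{-1/3}),\qquad\kappa/2\le\rho_r\le2/\kappa,\qquad D_r(B)=D_{z_r}(B)+O(q^{-1/3}). \tag{13}$$

Take as base measure the law of $\alpha$ together with an independent uniform matrix $(x_{rj})$ over $[q]$. Let $\mathbb P^\circ$ and $\mathbb P'$ have densities $\prod_r\rho_r^\circ(x_{r\tau})$ and $\prod_r\rho_r(x_{r\tau})$, respectively.

Under $\mathbb P'$, the array $\alpha$ keeps its law. Given $\alpha$, the matrix $(x_{rj})$ follows the finite model of Section S2.

Under $\mathbb P^\circ$, the matrix $(x_{rj})$ is uniform. Its symbols are distinct within every row with probability at least $1-np^2/q$. Given any such matrix, $(\alpha_{r,x_{rj}})$ has exactly the conditional law of the original data.

By (13), the total variation distance between $\mathbb P^\circ$ and $\mathbb P'$ is at most $\mathbb P'(\mathcal E^c)+O(nq^{-1/3})=o(1)$. So running the given algorithm on $(\alpha_{r,x_{rj}})$ under $\mathbb P'$ changes its failure probability by $o(1)$.

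**Conclusion.** For fixed $(z_r)$ and $\alpha$, this is an algorithm for the finite problem with $p'$ columns. For large $p$, its budget is at most $(1-\varepsilon/3)mp'$, and it returns at most $d\le\varepsilon p'/6$ columns. By (12) and (13), hypothesis (4) holds with $\gamma=\varepsilon/9$ with probability $1-o(1)$. Condition (1) gives $m\le n$ and $q,n\le(p')^{C_0}$ for a constant $C_0$.

Proposition 1, with parameters $\kappa/2$ and $\varepsilon/3$, bounds the average failure probability below by a positive constant. The same bound then holds for some placement $\tau$. ∎

### S4 Proof of Theorem 3

Take $A,k,p',\tau,z_r$ and $m$ as in case (a) of Section S3, and put $\gamma=\varepsilon/4$. Finite mutual information ensures that the densities $\rho_z$ exist and that $\log\rho_{z,B}$ is integrable with mean $I(B\mid A)$.

Modify the matrix by replacing the entries of the columns $\tau_i$ below row $m$ with fresh draws from $Q$. Let $\mathbb P_0$ be the law under which all entries of the $p'$ columns are independent draws from $Q$, independent of $(z_r)$. Put
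$$L_B(\tau)=\prod_{r\le m}\rho_{z_r,B}(x_{r\tau_B}).$$
Given $\tau$, the modified data have density $L_{[k]}(\tau)$ with respect to $\mathbb P_0$. Define
$$W(\tau)=L_{[k]}(\tau)\,\mathbf 1\{L_B(\tau)\le p^{|B|-1-\gamma}\text{ for all }|B|\ge2\}.$$
By (11) and the law of large numbers, $\mathbb E_0W(\tau)\to1$.

Fix $i$ and $j$. Let $\overline L$ and $\overline W$ be the averages of $L_{[k]}(\tau)$ and $W(\tau)$ over tuples with $\tau_i=j$. Suppose two such tuples $\tau,\tau'$ share exactly $b$ columns, in positions $B$ and $B'$ respectively. Integrating out the unshared columns gives $\mathbb E_0[W(\tau)W(\tau')]\le1$ if $b=1$. For $b\ge2$, it gives
$$\mathbb E_0[W(\tau)W(\tau')]\le p^{b-1-\gamma}\,\mathbb E_0L_{B'}(\tau')=p^{b-1-\gamma}.$$
A fraction $O(p^{1-b})$ of pairs share $b$ columns. Hence $\mathbb E_0\overline W^2\le1+O(p^{-\gamma})$, and $\mathbb E_0|\overline W-1|\to0$. Since $\overline L\ge\overline W$ and $\mathbb E_0\overline L=1$, also $\mathbb E_0|\overline L-1|\to0$, uniformly in $i$ and $j$.

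Run the algorithm on the modified data. Let $H$ be the set of those $p'$ columns that it returns or reads more than $m$ times. Its budget gives $|H|\le(1-\varepsilon/2+o(1))p/s$. Therefore
$$\mathbb P(\tau_i\in H)=\frac1{p'}\sum_j\mathbb P(j\in H\mid\tau_i=j)\le\frac{\mathbb E_0|H|}{p'}+o(1)\le\frac{1-\varepsilon/2}{s}+o(1).$$
With probability at least $\varepsilon/2-o(1)$, no $\tau_i$ lies in $H$. A bandit algorithm has then read no modified entry. It behaves identically on the original data and misses an active feature. ∎

### S5 Proofs of the Corollaries

**Corollary 1.** Part (ii) follows from Theorems 1 and 2. Sufficiency in part (i) is Theorem 1(b) with $m=\min(\lfloor N/p\rfloor-1,\lfloor\log p\rfloor)$.

For necessity, suppose that $N\le Cp$ along a subsequence, for a constant $C$. Reveal all active features but one, and place the last one uniformly among the remaining columns. Let $\mathbb P_0$ be the law under which all these columns are inactive. In every run, for large $p$, at least $p/3$ of them are read at most $2C$ times and not returned. By Condition (4), making such a column active multiplies the likelihood of the observations by at least $\kappa^{2C}$. The average failure probability is therefore at least $\kappa^{2C}/3$. ∎

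**Corollary 2.** Write $J=J(\mathcal M\mid\emptyset)$. Taking $A=\emptyset$ gives $c_{\rm free}\ge(s-1)/J$, so Theorem 2(b) gives the lower bound.

For the upper bound, put $m=\lfloor((s-1)/J+\varepsilon)\log p\rfloor$. Choose $J'<J$ and $a\in(0,1)$ such that $mJ'\ge(s-1+2a)\log p$ for large $p$. The event $D_Y(\mathcal M)\ge J'$ has positive probability. So with probability tending to one, at least $m$ rows have such a response. Read the first $m$ of them in full.

Return every feature that belongs to an ordered $s$-tuple $\tau$ with
$$\prod_r\rho_{y_r}(x_{r\tau})\ge p^{s-1+a},$$
where the product is over the selected rows. Given the responses, the logarithms of the factors for the true tuple are independent and bounded, with means at least $J'$. That tuple therefore qualifies with probability tending to one.

A tuple containing an inactive feature has independent entries with law $Q$, independent of the responses. By Markov's inequality, it qualifies with probability at most $p^{1-s-a}$. The list thus has expected size $O(p^{1-a})$. Returning $\emptyset$ whenever it exceeds $p^{1-a/2}$ gives an algorithm that screens. ∎
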